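\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{corollary}{\underline{\bf Corollary}}
\newtheorem{proposition}{\underline{\bf Proposition}}
\newtheorem{remark}{\underline{\bf Remark}}

\newcommand{\trans}{^{\rm T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\vt}{\vartheta}
\newcommand{\tvt}{\widetilde{\vartheta}}
\newcommand{\ve}{\varepsilon}
\newcommand{\mq}{\mathcal{Q}}
\newcommand{\hmq}{\widehat{\mathcal{Q}}}
\newcommand{\xq}{X_{\mq}}
\newcommand{\xqc}{X_{\mq^c}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of model selection consistency\\[2mm] for selection by vote}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
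\end{center}

\begin{abstract}
This note concerns selection by vote in a sparse linear model, a procedure due to Dai, M\"uller and Carroll (2020). Their main theorem says that, with probability tending to one, each penalized estimator equals its oracle version and the vote recovers the true model. We prove both statements from two inequalities that confine all minimizers of the objective function to the base of a cylinder. Neither optimality conditions nor a convergence rate for the oracle estimator are needed. The exponential probability bound printed in that theorem is false, even for least squares. We give a counterexample, a corrected bound, and conditions under which the printed bound holds. We also extend the argument to the check function and prove the efficiency theorem of the same article in a few lines, without its conditions on second derivatives.
\end{abstract}

\noindent\underline{\bf Short title}: Consistency of selection by vote

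\section{Introduction}\label{secintro}

Let the responses $Y=(Y_1,\ldots,Y_n)\trans$ follow the linear model
\begin{equation}\label{model}
Y=X\vt+\ve .
\end{equation}
Here $X$ is an $n\times p_n$ matrix with rows $X_i\trans$, and the errors $\ve_1,\ldots,\ve_n$ are independent with a common distribution. Only $q_n<p_n$ components of $\vt$ are nonzero, and $p_n$ may far exceed $n$. To find these components, \citet{dmc} compute weighted Lasso estimators for several loss functions and retain the predictors that enough of them select. Their Theorem~1 justifies this vote. We refer to that preprint as DMC. All numbering and comments below concern the preprint and not the later journal version \citep{dmc26}.

The usual proof of such a result solves the problem on the true support, bounds the error of that solution, and verifies the Karush--Kuhn--Tucker conditions of the full problem. This is the primal--dual witness method of \citet{wainwright}; see \citet{huang} and \citet{loh} for selection results with general losses. DMC take this route. They import the optimality conditions and the error bound as two lemmas of \citet{bradic}, and link them by a Taylor expansion. Our argument is closer to that of \citet[Theorem~1 and Lemma~1]{fanli}, who compare values of the objective function to find a sparse local solution in fixed dimension. The two kinds of comparison we use are theirs. Using convexity to pass from a boundary inequality to a global statement is also classical \citep{hjort}.

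We make both comparisons on a single cylinder, which has an explicit random radius in the relevant coordinates and is unbounded in the others. Existence, uniqueness, equality with the oracle estimator and the correct support then follow together. The oracle estimator is never analyzed separately, and the only probabilistic tools are the inequalities of Markov and Bernstein.

One part of the printed theorem cannot be proved. DMC bound the failure probability by $2(p_n-q_n)\exp(-c\,z_n^2)$, with $z_n$ defined below. Their proof uses several $O_p$ statements without counting the probability that these fail, and we show that the bound is false under their assumptions. We therefore add an explicit vanishing term, and give conditions under which it can be removed.

Section~\ref{secm} states the selection theorem. Section~\ref{secex} treats quantile regression, including efficiency. Section~\ref{seccounter} presents two counterexamples, and Section~\ref{seccon} closes with a summary. The Appendix contains the proofs. The proof of Theorem~\ref{selection} uses none of the later results.

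\section{Variable selection with multiple loss functions}\label{secm}

The letters $c$ and $C$ stand for positive constants that do not depend on $n$, and $\one$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute entries, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|B\|_{2,\infty}=\sup_{\|v\|=1}\|Bv\|_\infty$. The support of $\vt$ is $\mq=\{1,\ldots,q_n\}$, and subscripts $\mq$ and $\mq^c$ select coordinates or columns. We treat $X$ as fixed. For a random design independent of $\ve$, apply the moment and tail bounds below conditionally on $X$.

Fix convex losses $\ell_1,\ldots,\ell_K$ on $\mathbb R$ with subgradients $\psi_1,\ldots,\psi_K$. Given nonrandom $\lambda_{n,k}>0$ and $d_{kj}\geq0$, the estimator $\tvt_k$ minimizes
\begin{equation}\label{ob}
\sum_{i=1}^n\ell_k(Y_i-X_i\trans\theta)+n\lambda_{n,k}\sum_{j=1}^{p_n}d_{kj}|\theta_j|
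\end{equation}
over $\mathbb R^{p_n}$. The oracle estimator $\tvt_k^o$ minimizes (\ref{ob}) subject to $\theta_{\mq^c}=0$. The vote with threshold $\alpha\in\{1,\ldots,K\}$ selects
\[
\hmq(\alpha)=\Big\{j:\sum_{k=1}^K I(\tvt_{kj}\neq0)\geq\alpha\Big\}.
\]

For $u\in\mathbb R^{q_n}$ put $L_k(u)=\sum_i\ell_k(\ve_i-X_{i\mq}\trans u)$, and let $\Psi_k(u)$ be the vector with entries $\psi_k(\ve_i-X_{i\mq}\trans u)$. For constants $\nu_0\in(0,1)$, $\nu_1\in\mathbb R$ and $\nu_2\in[0,1/2)$ set
\[
h_n=n^{(\nu_0-1)/2},\qquad z_n=n^{(\nu_0-2\nu_1)_+/2+\nu_2}.
\]
The following assumptions apply to every $k$.

\begin{assumption}\label{amom}
We have $\|X\|_\infty\leq C$, $E\{\psi_k(\ve_1)\}=0$ and $E\{|\psi_k(\ve_1)|^m\}\leq C\,m!\,T^{m-2}$ for some $T>0$ and all integers $m\geq2$.
\end{assumption}

\begin{assumption}\label{adim}
The dimensions satisfy $q_n=O(n^{\nu_0})$ and $\log p_n=O(n^\kappa)$, where $0<\kappa<(\nu_0-2\nu_1)_++2\nu_2\leq1$.
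\end{assumption}

\begin{assumption}\label{apen}
The penalty satisfies $n^{-1/2}z_n=o(\lambda_{n,k})$, $\lambda_{n,k}\max_{j\in\mq}d_{kj}=O(n^{-1/2})$ and $\liminf_n\min_{j\in\mq^c}d_{kj}>0$.
\end{assumption}

\begin{assumption}\label{ades}
There are radii $\rho_n$ with $h_n=o(\rho_n)$ and random variables $U_{n,k}=O_p(1)$ with values in $[1,\infty]$ such that, whenever $U_{n,k}<\infty$, on the ball $\|u\|<\rho_n$
\begin{enumerate}
\item[(a)] $\|\xqc\trans\{\Psi_k(u)-\Psi_k(0)\}\|_\infty\leq U_{n,k}\,n^{1-\nu_1}\|u\|$;
\item[(b)] the function $L_k(u)-n\|u\|^2/(2U_{n,k})$ is convex.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asig}
The signal satisfies $h_n=o(\min_{j\in\mq}|\vt_j|)$.
\end{assumption}

These conditions follow from Assumptions 1--8 of DMC. Our Assumptions \ref{amom}, \ref{adim}, \ref{apen} and \ref{asig} are parts or weakenings of their Assumptions 2, 3 and 5--8. With $G_k(u)=\mathrm{diag}\{\psi_k'(\ve_i-X_{i\mq}\trans u)\}$, their Assumption~4 says that
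\begin{equation}\label{theirs}
U_{n,k}=1+n^{\nu_1-1}\sup_{\|u\|<\rho_n}\|\xqc\trans G_k(u)\xq\|_{2,\infty}
+n\sup_{\|u\|<\rho_n}\lambda_{\min}^{-1}\{\xq\trans G_k(u)\xq\}
\end{equation}
is $O_p(1)$. The mean value theorem for each coordinate of $t\mapsto\xqc\trans\Psi_k(tu)$ then gives (a). Part (b) holds because the second derivative of $L_k$ in any unit direction is at least $n/U_{n,k}$.

We have read two misprints in the way DMC do in their own proof. Their Assumption~4 displays the transpose of the first matrix in (\ref{theirs}). Their condition on $\lambda_{n,k}$ has $(\nu_0-\nu_1)_+$ in place of $(\nu_0-2\nu_1)_+$; for $\nu_1\geq0$ that printed condition implies ours.

The main result gives the oracle property of each estimator and the consistency of the vote.

\begin{theorem}\label{selection}
Under Assumptions \ref{amom}--\ref{asig} there are $c>0$ and $\delta_n\to0$ such that, for every $k$,
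\begin{equation}\label{bound}
\pr\{\tvt_k\text{ and }\tvt_k^o\text{ exist, are unique and coincide}\}\geq1-2(p_n-q_n)\exp(-c\,z_n^2)-\delta_n .
\end{equation}
The right-hand side tends to one, and $\pr\{\hmq(\alpha)=\mq\text{ for all }\alpha=1,\ldots,K\}\to1$.
\end{theorem}

The term $\delta_n$ is the failure probability of the event (\ref{event}) in the Appendix, maximized over $k$. Proposition~\ref{false1} shows that it cannot be omitted in general. It can be omitted if the $O_p$ statements are backed by tail bounds.

\begin{corollary}\label{exponential}
Suppose in addition that $\nu_1\geq0$, $n^{-1/2}z_n=o(\rho_n)$, $\lambda_{\max}(\xq\trans\xq)\leq Cn$ and $\pr\{U_{n,k}>C\}\leq\exp(-c\,z_n^2)$. If $\psi_k(\ve_1)$ is sub-Gaussian, or if $q_n(q_n+z_n^2)=O(n)$, then (\ref{bound}) holds with $\delta_n=0$ for some $c>0$ and all large $n$.
\end{corollary}

For the square loss and a fixed design, $U_{n,k}$ in (\ref{theirs}) is nonrandom and does not depend on $\rho_n$. The additional conditions on these two quantities are then automatic.

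\begin{remark}\label{reading}
{\rm Formula (\ref{theirs}) presupposes that $G_k$ exists throughout the ball. One could instead take the suprema only over the points where it exists. By Assumption~1 of DMC, almost surely $G_k$ exists almost everywhere on each segment whose direction is orthogonal to no nonzero $X_{i\mq}$, and such segments are dense. Moreover, $\psi_k(y)-\psi_k(x)\geq\int_x^y\psi_k'$ for $x<y$, with equality if $\psi_k$ is locally absolutely continuous. Integrating along these segments and passing to the limit gives (b) for every convex loss, and (a) in the absolutely continuous case. Hence Theorem~\ref{selection} also covers Huber's loss under this reading. Theorem~\ref{kinks} and Proposition~\ref{false2} address the case in which $\psi_k$ jumps.}
\end{remark}

\section{The quantile example}\label{secex}

The leading example in DMC is the check function $\ell_k(x)=(x-\beta_k)\{\tau_k-I(x<\beta_k)\}$, where $\tau_k=k/(K+1)$ and $\beta_k$ is the $\tau_k$ quantile of $\ve_1$. For this loss $G_k$ vanishes wherever it exists, so their Assumption~4 excludes it. \citet[Theorem~2]{ffb} treat the check function under a bound on the correlation between relevant and irrelevant columns. Their result permits smaller tuning parameters than the next theorem, which needs no such bound and allows general convex losses.

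\begin{theorem}\label{kinks}
Let Assumptions \ref{amom}--\ref{apen} and \ref{asig} hold. For every $k$ suppose that $h_n=o(\lambda_{n,k})$, that $E\{\psi_k(\ve_1+x)\}=\eta_kx+o(|x|)$ as $x\to0$ with $\eta_k>0$, and that either
\begin{enumerate}
\item[(i)] Assumption \ref{ades} holds with part (a) omitted, or
\item[(ii)] $\ell_k$ is Lipschitz, $\nu_0<1/2$ and $\lambda_{\min}(\xq\trans\xq)\geq cn$.
\end{enumerate}
Then, with probability tending to one, the full and oracle problems have the same nonempty set of solutions, every solution has support $\mq$, and $\hmq(\alpha)=\mq$ for all $\alpha$.
\end{theorem}

We turn to efficiency. Let $f$ and $F$ be the error density and distribution function, and put $g=f\circ F^{-1}$. DMC express the asymptotic variance of the optimally combined quantile estimators as $(\one\trans H^{-1}\one)^{-1}$, where
\[
H_{ij}=\{\min(\tau_i,\tau_j)-\tau_i\tau_j\}/\{g(\tau_i)g(\tau_j)\},\qquad i,j=1,\ldots,K.
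\]

\begin{assumption}\label{aden}
The density $f$ is positive and locally absolutely continuous on $\mathcal F=\{x:0<F(x)<1\}$, and $\{g(x)^2+g(1-x)^2\}/x\to\nu_3\in[0,\infty]$ as $x\downarrow0$.
\end{assumption}

\begin{theorem}\label{efficiency}
Under Assumption \ref{aden}, as a limit in $[0,\infty]$,
\[
\lim_{K\to\infty}\one\trans H^{-1}\one=\int_{\mathcal F}\frac{f'(t)^2}{f(t)}\,dt+\nu_3 .
\]
\end{theorem}

This is Theorem~3 of DMC without the requirements that $f$ be bounded and twice differentiable and that $x^2\int_x^{1-x}g''(t)^2dt\to0$. In particular it covers the double exponential density. The quadratic form goes back to \citet{ogawa}, and its limit was studied by \citet{zhao}. We replace the remainder estimate of DMC by the inequalities of Jensen and Fatou. This device is familiar from the characterization of functions with square integrable derivative by \citet{riesz}.

\section{Two counterexamples}\label{seccounter}

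Let $N=2^m$ and $q_n=N^2$, and let $W$ be the $m$-fold Kronecker power of the $4\times4$ matrix $\one\one\trans-2I$. Then $W$ has entries $\pm1$, $W\trans W=q_nI$ and $W\trans\one=N\one$. Both examples have $K=1$, $p_n=q_n+1$ and $\nu_0=2/3$. The relevant predictors have coefficient one and penalty weight zero, and the irrelevant predictor has penalty weight one. We specify the designs along a subsequence of sample sizes. For the other sample sizes any admissible design may be used.

The first example is least squares, $\ell(x)=x^2/2$, with error density $\exp(-|x|)/2$. Take $n=N^3+1$. Let $\xq$ consist of the row $\one\trans$ followed by $N$ copies of $W$, and let $\xqc=(0,1,\ldots,1)\trans$. Choose $\nu_1=\nu_2=0$, $\kappa=1/2$ and $\lambda_n=n^{-1/6}\log n$, so that $z_n^2=n^{2/3}$.

\begin{proposition}\label{false1}
This model satisfies Assumptions 1--8 of DMC, both as printed and with the misprints corrected. Nevertheless $\pr\{\tvt\neq\tvt^o\}\geq\exp(-3n^{1/2}\log n)/2$ for large $n$. For every $c>0$ this eventually exceeds $2(p_n-q_n)\exp(-c\,z_n^2)$.
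\end{proposition}

The second example shows that jumps of $\psi$ cannot simply be ignored in (\ref{theirs}). Let the errors be $\pm1$ with equal probability, and let $\ell$ be a primitive of
\[
\psi(x)=x+\sigma(x-1),\qquad \sigma(x)=\sum_{l\in\mathbb Z}4^lI(x>2^l).
\]
Take $n=N^3$. Let $\xq$ stack the blocks $(-1)^iW$ for $i=1,\ldots,N$, and let $\xqc=\one$. Choose $\nu_1=1$, $\nu_2=1/12$, $\kappa=1/10$ and $\lambda_n=n^{-2/5}$.

\begin{proposition}\label{false2}
This model satisfies Assumptions 1--8 of DMC if the points where $G$ does not exist are disregarded. Nevertheless $\pr\{\hmq(1)=\mq\}\to0$.
\end{proposition}

\section{Conclusion and discussion}\label{seccon}

The consistency of the vote rests on two properties of each objective function on a cylinder around $\vt$:
\begin{enumerate}
\item[(a)] a point that uses an irrelevant predictor is worse than some point that does not;
\item[(b)] a point on the rim of the base is worse than $\vt$.
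\end{enumerate}
Convexity turns these into a description of all global minimizers. We have not revisited the asymptotic normality results of DMC, which give Theorem~\ref{efficiency} its statistical meaning. We have also not determined the best exponential rate in (\ref{bound}) outside the range of Corollary~\ref{exponential}.

\section*{Appendix}

In the selection proofs we fix $k$ and suppress the subscripts $k$ and $n$. We write $M(u,w)$ for the value of (\ref{ob}) at $\theta_{\mq}=\vt_{\mq}+u$ and $\theta_{\mq^c}=w$, and put $S=X\trans\Psi(0)$. By Assumption~\ref{apen} there is a constant $d>0$ with $d_j\geq2d$ for all $j\in\mq^c$ once $n$ is large, which we assume.

Bernstein's inequality \citep[Lemma~2.2.11]{vdvw} states that independent centered variables with $E|\xi_i|^m\leq m!\,b^{m-2}v_i/2$ for all $m\geq2$ satisfy $\pr\{|\sum_i\xi_i|>x\}\leq2\exp\{-x^2/(2\sum_iv_i+2bx)\}$. Under Assumption~\ref{amom} it gives, for nonrandom $a\in\mathbb R^n$,
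\begin{equation}\label{bernstein}
\pr\{|a\trans\Psi(0)|>x\}\leq2\exp\{-c\,x^2/(\|a\|^2+\|a\|_\infty x)\}.
\end{equation}

\medskip
\noindent\underline{Proof of Theorem \ref{selection}}:
Define
\[
A=1+\|S_{\mq}\|+n\lambda q^{1/2}\max_{j\in\mq}d_j,\qquad r=3UA/n .
\]
Since $E\|S_{\mq}\|^2\leq Cnq$, Markov's inequality and Assumptions \ref{adim}--\ref{ades} give $A=O_p(nh)$ and $r=O_p(h)$. We also have $h=o(\rho)$ and $n^{1-\nu_1}h\leq n^{1/2}z=o(n\lambda)$. Hence the event
\begin{equation}\label{event}
\mathcal E=\{r<\rho,\ \ n^{1/2}z+Un^{1-\nu_1}r\leq n\lambda d\}
\end{equation}
fails with a probability $\delta_n\to0$. By (\ref{bernstein}) and $z\leq n^{1/2}$, the event $\Gamma=\{\|S_{\mq^c}\|_\infty\leq n^{1/2}z\}$ fails with probability at most $2(p-q)\exp(-c\,z^2)$. This tends to zero by Assumption~\ref{adim}.

On $\mathcal E\cap\Gamma$, Assumption~\ref{ades}(a) gives $\|\xqc\trans\Psi(u)\|_\infty\leq n\lambda d$ for $\|u\|\leq r$. Therefore
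\begin{align}
M(u,w)-M(u,0)&\geq2n\lambda d\|w\|_1-w\trans\xqc\trans\Psi(u)\geq n\lambda d\|w\|_1 &&(\|u\|\leq r),\label{vertical}\\
M(u,0)-M(0,0)&\geq nr^2/(2U)-Ar=Ar/2>0 &&(\|u\|=r).\label{rim}
\end{align}
Line (\ref{vertical}) starts from the subgradient inequality for $\ell$ at the residuals $\ve_i-X_{i\mq}\trans u$. Line (\ref{rim}) uses $L(u)-L(0)\geq n\|u\|^2/(2U)-u\trans S_{\mq}$, which follows from Assumption~\ref{ades}(b), and $\|u\|_1\leq q^{1/2}\|u\|$ for the penalty.

Consider the cylinder $\{(u,w):\|u\|\leq r\}$. By (\ref{vertical}), $M$ attains its minimum over the cylinder, and does so only on the compact base $w=0$. By (\ref{rim}), it does so only where $\|u\|<r$. Such points are interior to the cylinder, so by convexity they are global minimizers. There are no others, because the segment joining one of them to a minimizer outside would contain a minimizer with $\|u\|=r$. Thus all global minimizers have $w=0$ and $\|u\|<r$, and they are exactly the oracle minimizers. There is only one, since $M(\cdot,0)$ is strictly convex on the base by Assumption~\ref{ades}(b). This proves (\ref{bound}).

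By Assumption~\ref{asig}, $r\leq\min_{j\in\mq}|\vt_j|$ with probability tending to one, and then the minimizer has support $\mq$. When this happens for all $K$ losses, each $j\in\mq$ receives $K$ votes and each $j\in\mq^c$ receives none. \hfill$\square$

\medskip
\noindent\underline{Proof of Corollary \ref{exponential}}:
Put $t=\{n(q+z^2)\}^{1/2}$. For a unit vector $v\in\mathbb R^q$, the vector $a=\xq v$ has $\|a\|^2\leq Cn$ and $\|a\|_\infty\leq Cq^{1/2}$. So, for every $B\geq1$,
\[
\pr\{|v\trans S_{\mq}|>Bt\}\leq2\exp\{-cB(q+z^2)\}.
\]
In the sub-Gaussian case this is Chernoff's bound. In the other case it follows from (\ref{bernstein}) and $q^{1/2}t=O(n)$. The unit sphere has a $1/2$-net of at most $5^q$ points, and $\|S_{\mq}\|$ is at most twice the maximum of $|v\trans S_{\mq}|$ over the net. Hence $\pr\{\|S_{\mq}\|>2Bt\}\leq2\exp(-z^2)$ for a large constant $B$.

If $\|S_{\mq}\|\leq2Bt$ and $U\leq C$, then $r=O(h+n^{-1/2}z)=o(\rho)$ and $Un^{1-\nu_1}r=O(n^{1/2}z)$, with nonrandom constants. So $\mathcal E$ occurs once $n$ is large. It follows that $\delta_n\leq3\exp(-c\,z^2)$. As $z\to\infty$, this term is absorbed by decreasing $c$ in (\ref{bound}). \hfill$\square$

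\medskip
\noindent\underline{Proof of Theorem \ref{kinks}}:
Keep $A$ and $\Gamma$ as above. We first find a radius $r$ that is $o_p(\lambda)$ and $o_p(\min_{j\in\mq}|\vt_j|)$, and for which $M(u,0)>M(0,0)$ on the sphere $\|u\|=r$ with probability tending to one. In case (i), the previous radius works.

In case (ii), $hq^{1/2}\to0$, so we can choose a nonrandom $r$ of the required orders with $h=o(r)$ and $rq^{1/2}\to0$. Put $\Delta(u)=L(u)-L(0)$. Uniformly on the sphere, $\max_i|X_{i\mq}\trans u|\to0$, and therefore
\[
E\Delta(u)=-\sum_i\int_0^{X_{i\mq}\trans u}E\{\psi(\ve_1-x)\}\,dx=\{\eta/2+o(1)\}\|\xq u\|^2\geq cnr^2 .
\]
Let $e_i$ be independent random signs. Symmetrization and the contraction inequality \citep[Lemma~6.3 and Theorem~4.12]{lt} give the first step in
\[
E\sup_{\|u\|\leq r}|\Delta(u)-E\Delta(u)|\leq4\,\mathrm{Lip}(\ell)\,E\sup_{\|u\|\leq r}\Big|\sum_ie_iX_{i\mq}\trans u\Big|\leq Cr(nq)^{1/2}.
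\]
The penalty changes by $O(nhr)$. Hence $M(u,0)-M(0,0)\geq cnr^2-O_p(nhr)$ uniformly on the sphere, as required.

It remains to replace (\ref{vertical}). Instead of only deleting $w$, we also shrink $u$. With $t_i=X_{i\mq}\trans u+X_{i\mq^c}\trans w$, define
\[
R(u,w)=\sum_i\{\ell(\ve_i-t_i)-\ell(\ve_i)+t_i\psi(\ve_i)\},\qquad V=\sum_i\{\psi(\ve_i+h)-\psi(\ve_i-h)\}.
\]
The function $R$ is convex and nonnegative. Since $\psi$ is monotone, $R\leq hV$ whenever $\max_i|t_i|\leq h$. Also $V\geq0$ and $EV=O(nh)$, so $V=o_p(n\lambda)$.

Let $\|u\|\leq r$ and $w\neq0$. Set $s=C\|w\|_1$ with $C\geq\|X\|_\infty$, and $\mu=s/(s+h)$. Then
\[
((1-\mu)u,0)=(1-\mu)(u,w)+\mu\,(0,-hw/s),
\]
and the last point has $\max_i|t_i|\leq h$. Convexity yields $R((1-\mu)u,0)\leq R(u,w)+\mu hV$. The difference $M-R$ is the sum of an $A$-Lipschitz function of $u$ and the term $\sum_{j\in\mq^c}(n\lambda d_j|w_j|-S_jw_j)$. On $\Gamma$ this term is at least $n\lambda d\|w\|_1$ for large $n$. Since $\mu\leq s/h$, we obtain
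\[
M((1-\mu)u,0)-M(u,w)\leq\{C(V+Ar/h)-n\lambda d\}\,\|w\|_1 .
\]
The factor in braces does not depend on $(u,w)$. It is negative with probability tending to one, because $V+Ar/h=o_p(n\lambda)$. So every point of the cylinder with $w\neq0$ is worse than a point of the base. The last two paragraphs of the proof of Theorem~\ref{selection} now apply, except for the sentence on uniqueness. \hfill$\square$

\medskip
\noindent\underline{Proof of Theorem \ref{efficiency}}:
Put $\Sigma_{ij}=\min(\tau_i,\tau_j)-\tau_i\tau_j$. As a function of $\tau_i$ this vanishes at $0$ and $1$ and is piecewise linear, with a single drop of one in slope at $\tau_j$. Taking second differences shows that $\Sigma^{-1}$ is $K+1$ times the tridiagonal matrix with entries $-1,2,-1$. Hence
\[
\one\trans H^{-1}\one=(K+1)\{g(\tau_1)^2+g(\tau_K)^2\}+\int_0^1\phi_K(x)^2dx ,
\]
where $\phi_K=(K+1)\{g(\tau_{k+1})-g(\tau_k)\}$ on $[\tau_k,\tau_{k+1})$ for $1\leq k<K$, and $\phi_K=0$ elsewhere. The first term tends to $\nu_3$.

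The function $g$ is locally absolutely continuous, because $F$ is a $C^1$ diffeomorphism of $\mathcal F$ onto $(0,1)$. So $\phi_K$ is the average of $g'$ on each of the intervals above, and $\phi_K\to g'$ wherever $g$ is differentiable. The inequalities of Fatou and Jensen give
\[
\int_0^1(g')^2\leq\liminf_{K\to\infty}\int_0^1\phi_K^2\leq\limsup_{K\to\infty}\int_0^1\phi_K^2\leq\int_0^1(g')^2 .
\]
The substitution $x=F(t)$ turns $\int_0^1(g')^2$ into $\int_{\mathcal F}(f')^2/f$. \hfill$\square$

\medskip
\noindent\underline{Proof of Proposition \ref{false1}}:
We have $G=I$, $E|\ve_1|^m=m!$ and
\[
\xq\trans\xq=N^3I+\one\one\trans,\qquad\xq\trans\xqc=N^2\one .
\]
The first matrix has eigenvalues $N^3$ and $N^3+N^2$, and the vector has norm $N^3\leq n$. This verifies the conditions on the loss and the design. The rate conditions hold by the choice of constants.

Let $y$ be the residual of $\xqc$ after projection on the columns of $\xq$. Its first entry satisfies
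\[
|y_1|=\one\trans(\xq\trans\xq)^{-1}N^2\one=N^2/(N+1)\geq N/2 .
\]
The oracle estimator is ordinary least squares on $\mq$. At that point the loss has derivative $-y\trans\ve$ in $w$, so it is not a global minimizer if $|y\trans\ve|>n\lambda$. The errors are independent and symmetric, and hence
\[
\pr\{|y\trans\ve|>n\lambda\}\geq\pr\{|y_1\ve_1|>n\lambda\}/2\geq\exp(-2n\lambda/N)/2 .
\]
Finally $2n\lambda/N\leq3n^{1/2}\log n$ for large $n$. \hfill$\square$

\medskip
\noindent\underline{Proof of Proposition \ref{false2}}:
Both one-sided limits of $\sigma$ at $x$ lie between $x_+^2/3$ and $4x_+^2/3$. So $\psi$ is differentiable at $\pm1$, $\psi(\ve_1)=\ve_1$, $E\{\psi(\ve_1+x)\}=x+O(x^2)$, and $G=I$ wherever it exists. Together with $\xq\trans\xq=nI$, $\xq\trans\xqc=0$ and the choice of constants, this verifies the assumptions.

Index the observations by block $i\leq N$ and row $j\leq q$. With probability tending to one, the following three statements hold.
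\begin{enumerate}
\item $n\lambda+|\sum_{i,j}\ve_{ij}|\leq2n^{3/5}$.
\item $\sum_j|\sum_i(-1)^i\ve_{ij}|\geq qN^{1/2}/2$.
\item For every $j$ and each parity, $\ve_{ij}=1$ for at least $N/8$ indices $i$ of that parity.
\end{enumerate}
The first two follow from Chebyshev's inequality; the $q$ summands in the second are independent, with variance at most $N$ and mean asymptotic to $(2N/\pi)^{1/2}$. The third fails with probability at most $4q\exp(-cN)$ by (\ref{bernstein}).

Suppose that these statements hold and that $(u,0)$ minimizes $M$. Put $b=Wu$. Since zero is a subgradient of $M$ at $(u,0)$ and $W$ is invertible, there are numbers $\sigma_{ij}\geq\{\ve_{ij}-1-(-1)^ib_j\}_+^2/3$ with
\[
Nb_j=\sum_i(-1)^i(\ve_{ij}+\sigma_{ij})\quad(j\leq q),\qquad\Big|\sum_{i,j}(\ve_{ij}+\sigma_{ij})\Big|\leq n\lambda .
\]
By the first statement, $Z=\sum_{i,j}\sigma_{ij}\leq2n^{3/5}=o(q)$. By the second, $N\|b\|_1\geq qN^{1/2}/2-Z\geq qN^{1/2}/4$ for large $n$, so $\|b\|^2\geq q/(16N)$. Apply the third to a parity for which $(-1)^ib_j\leq0$. This gives $Z\geq N\|b\|^2/24\geq q/384$, a contradiction. Hence every minimizer uses the irrelevant predictor. \hfill$\square$

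\end{document}
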